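# The sample complexity of copula estimation under independent censoring in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to estimate a $d$-dimensional copula within $\varepsilon$ in supremum norm, when the lifetimes are right-censored by mutually independent variables. Suppose that each censoring survival function is at least the $\beta$-th power of the survival function of its lifetime, with $\beta$ known. For $\varepsilon\le 1/200$ and $d\ge\varepsilon^{-2\beta}$, the logarithm of the minimax sample size has exact order $(d/\varepsilon)^{\beta/(1+2\beta)}$. For every fixed $\varepsilon<1/2$ it has order $d^{\beta/(1+2\beta)}$ as $d\to\infty$, although error $1/2$ requires no data. Under a general known monotone bound on the censoring tails, the sample size at fixed accuracy is polynomial in $d$ if and only if the bound makes the inverse censoring weights grow at most linearly with the cumulative hazards. In contrast, $O(d^2\log d)$ observations suffice for the survival copula at fixed accuracy under every such bound.

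**Key words:** Copula, right censoring, minimax lower bound, high dimension, Koziol–Green model, population recovery.

# 1 Introduction

With complete data, a copula in dimension $d$ can be estimated uniformly within $\varepsilon$ from a number of observations that is polynomial in $d/\varepsilon$. For censored data, Gribkova and Lopez (2015) construct copula estimators by reweighting the fully uncensored observations. Under tail conditions they obtain the rate $n^{-1/2}$ on the whole unit square, and they point out that their results extend to higher dimensions. In dimension $d$, however, a fully uncensored observation may be exponentially rare. We ask how much of this cost can be removed by an estimator that uses all the data.

The work on censored data that we know of keeps $d$ fixed. Dabrowska (1988) and van der Laan (1996) use partly censored pairs, and Geerdens et al. (2016) propose an alternative bivariate copula estimator. Bladt (2026) estimates joint tail probabilities in any fixed dimension.

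The closest high-dimensional results concern binary vectors whose coordinates are each revealed with probability $p$. Following Moitra and Saks (2013), De et al. (2017) and Polyanskiy et al. (2017) show that estimating the probability of the zero vector takes $\varepsilon^{-\Theta(1/p)}$ observations in sufficiently large dimension. Kou et al. (2026) study halfspaces under such erasures. Approximate inclusion–exclusion (Linial and Nisan, 1990) is also related, and Gao and Gao (2026) show that it takes $\exp\Theta(\sqrt d)$ adaptive queries.

In our problem there is no single $p$. The probability of observing a lifetime decreases along its tail, and the uniform margins limit how often the tail is visited. When the censoring survival functions are the $\beta$-th powers of those of the lifetimes, the results above suggest a logarithmic sample size of order $d^\beta$ or $\sqrt d$. We prove that the true order at fixed accuracy is
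$$d^{\beta/(1+2\beta)},$$
which is smaller than both. It equals $d^{1/5}$ when a quarter of the lifetimes are censored, and $d^{1/3}$ when half are. Thus complete-case weighting can be improved substantially, but no estimator has polynomial cost.

The lower bound embeds a known moment-matching construction in a pair of copulas. The upper bound uses analytic continuation, as the population recovery papers do. Its new ingredient is a staircase of Blaschke products, which lets the estimator work at the censoring level of an intermediate quantile instead of the extreme quantile of interest.

Section 2 sets out the model. Lower bounds are proved in section 3, and the estimators are studied in section 4. Section 5 combines the two sides. The lemmas are proved in the Appendix.

# 2 Censoring model and examples

## 2.1 Setting and notation

Let $d\ge2$. The positive lifetimes $T=(T_1,\dots,T_d)$ have continuous distribution functions $F_j$ and copula $\mathfrak C$. The positive censoring variables $C_j$ have continuous distribution functions $G_j$. Write $\bar F_j=1-F_j$ and $\bar G_j=1-G_j$. We observe $n$ independent copies of $(Y_j,\delta_j)_{j\le d}$, where $Y_j=\min(T_j,C_j)$ and $\delta_j=\mathbb 1_{T_j\le C_j}$.

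A *profile* is a continuous nondecreasing function $\gamma:(0,1]\to(0,1]$ with $\gamma(1)=1$.

**Assumption 1** *The vector $T$ and the variables $C_1,\dots,C_d$ are mutually independent, and $\bar G_j(t)\ge\gamma(\bar F_j(t))$ whenever $\bar F_j(t)>0$.*

This is the setting of Example 2 in Gribkova and Lopez (2015), in dimension $d$ and with the product copula for the censoring. The profile is known. The functions $\mathfrak C$, $F_j$ and $G_j$ are unknown.

For $0<\varepsilon<1/2$, let $n^*(d,\varepsilon)$ be the least $n\ge1$ for which some estimator satisfies
$$\mathbb P\Big(\sup_{u\in[0,1]^d}|\hat{\mathfrak C}(u)-\mathfrak C(u)|\le\varepsilon\Big)\ge\frac23$$
under every law obeying Assumption 1.

Our upper bound for $n^*$ needs one regularity condition.

**Assumption 2** *For some $\beta>0$, we have $\gamma(s/4)\ge4^{-\beta}\gamma(s)$ for all $s\in(0,1]$.*

It implies $\gamma(s)\ge(s/4)^\beta$.

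For $x\ge1$, let $R(x)$ be the unique $r\in[1,\sqrt x]$ such that $r\,\gamma(r^2/x)=1$. Define
$$\Lambda(d,\varepsilon)=\max_{\varepsilon\le\lambda\le1}R(d/\lambda)\log(e\lambda/\varepsilon).$$
Since $\gamma$ is positive and nondecreasing, $R(x)=o(\sqrt x)$ and $R(x)\le R(bx)\le\sqrt b\,R(x)$ for $b\ge1$. Consequently
$$R(d)\log(e/\varepsilon)\le\Lambda(d,\varepsilon)\le\varepsilon^{-1/2}R(d)\log(e/\varepsilon).\tag{2.1}$$
Comparing $\lambda$ with $\max(\lambda,\varepsilon)$ also gives
$$\Lambda(d,\varepsilon/b)\le\sqrt b\,(1+\log b)\,\Lambda(d,\varepsilon),\qquad b\ge1.\tag{2.2}$$

The letters $c$ and $K$ denote positive constants. They are absolute unless a subscript indicates otherwise.

## 2.2 Examples

**Example 1: proportional hazards.** The profile $\gamma(s)=s^\beta$ covers the model $\bar G_j=\bar F_j^{\beta}$ of Koziol and Green (1976), in which a fraction $\beta/(1+\beta)$ of the lifetimes is censored. Assumption 2 holds, and
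$$R(x)=x^\kappa,\qquad\kappa=\frac{\beta}{1+2\beta}.$$

**Example 2: Weibull lifetimes and Pareto censoring.** The simulations of Gribkova and Lopez use the families $\bar F_j(t)=\exp\{-(t/b)^k\}$ and $\bar G_j(t)=(1+t)^{-\alpha}$. They correspond to $\gamma(s)=\{1+b\log^{1/k}(1/s)\}^{-\alpha}$. Assumption 2 holds, and $R(x)$ has order $(\log x)^{\alpha/k}$ as $x\to\infty$.

In both examples, if the lifetimes are independent and $\bar G_j=\gamma(\bar F_j)$, an observation is fully uncensored with probability $(\int_0^1\gamma)^d$. Unless $n$ is exponential in $d$, all complete-case weights therefore vanish with probability tending to one.

# 3 Lower bounds

Throughout this section $\gamma$ is an arbitrary profile. We take each $T_j$ uniform on $(0,1)$ and $\bar G_j(t)=\gamma(1-t)$ on $[0,1)$, with any remaining mass of $C_j$ spread uniformly on $[1,2]$. The bounds therefore hold even when the margins and the censoring laws are known.

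## 3.1 Two nearly indistinguishable copulas

For a real polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients.

**Proposition 3.1** *Let $M\le d$ be an integer. Let $f$ be a real polynomial of degree at most $M$, with $f(0)=1$ and a zero of order at least $\nu\ge2$ at $1$. For every $\omega\in(0,1]$, there are two copulas with bounded densities, at supremum distance at least $2\omega/\|f\|_1$, for which the laws of one censored observation are within total variation distance*
$$\Delta=\omega\min\Big\{1,\Big(\frac{eM\gamma(\omega M/d)}{\nu}\Big)^{\nu}\Big\}.$$
*In particular, $n^*(d,\varepsilon)\ge1/(3\Delta)$ if $\varepsilon<\omega/\|f\|_1$.*

**Proof.** Write $f(z)=\sum_N\sigma(N)z^N$. The zero at $1$ means that $\sum_N\sigma(N)P(N)=0$ for every polynomial $P$ of degree less than $\nu$. Hence
$$\mu_0=2\sigma^+/\|f\|_1,\qquad\mu_1=2\sigma^-/\|f\|_1$$
are probability measures on $\{0,\dots,M\}$ with the same moments of order less than $\nu$. They satisfy $\mu_0(0)=2/\|f\|_1$ and $\mu_1(0)=0$, so their common mean $\bar N$ lies in $(0,M)$. Put $\eta=\omega M/d$ and $s=\omega\bar N/d$.

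For $i\in\{0,1\}$, generate two sets $\mathcal D\subset\mathcal S\subset\{1,\dots,d\}$ as follows. With probability $1-\omega$ both are empty. Otherwise, draw a uniform $M$-subset $\mathcal S$, an independent $N\sim\mu_i$, and a uniform $N$-subset $\mathcal D$ of $\mathcal S$. Given these sets, the $T_j$ are independent, and $T_j$ is uniform on
$$(1-s,1)\ \text{ if }j\in\mathcal D,\qquad(1-\eta,1-s)\ \text{ if }j\in\mathcal S\setminus\mathcal D,\qquad(0,1-\eta)\ \text{ if }j\notin\mathcal S.$$
Since $\mathbb P(j\in\mathcal D)=s$ and $\mathbb P(j\in\mathcal S)=\eta$, the margins are uniform. The resulting copulas satisfy
$$\mathfrak C_i(1-s,\dots,1-s)=1-\omega+\omega\mu_i(0),$$
which gives the stated distance.

Now condition on $\mathcal S$, on all the $C_j$, and on $(T_j)_{j\notin\mathcal S}$. Their joint law does not depend on $i$. Let $\mathcal E=\{j\in\mathcal S:C_j>1-\eta\}$. A coordinate in $\mathcal S\setminus\mathcal E$ is observed as $(C_j,0)$. The conditional law of the observation is therefore determined by that of $\mathcal D\cap\mathcal E$.

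If $\mathcal S\neq\emptyset$, then given $N$ this intersection equals a specified $a$-subset of $\mathcal E$ with probability
$$(N)_a(M-N)_{|\mathcal E|-a}/(M)_{|\mathcal E|},$$
where $(\cdot)_a$ is the falling factorial. This is a polynomial in $N$ of degree $|\mathcal E|$. Thus the two conditional laws coincide when $|\mathcal E|<\nu$. Finally,
$$\mathbb P(|\mathcal E|\ge\nu)\le\omega\min\Big\{1,\binom M\nu\gamma(\eta)^\nu\Big\}\le\Delta.$$

If $\varepsilon<\omega/\|f\|_1$, no function is within $\varepsilon$ of both copulas. A successful estimator then forces the two $n$-sample laws to be at distance at least $1/3$, so $n\Delta\ge1/3$. ■

## 3.2 Minimax lower bounds

We use the square-node polynomials of Špalek (2008) and Bun and Thaler (2015). The same nodes appear in Gao and Gao (2026) and Kou et al. (2026). Raising the polynomial to a power, as we do below, is the usual tensoring argument of that literature.

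**Lemma 3.2** *For integers $A\ge4$ and $k\ge1$, there is a real polynomial $f_{A,k}$ of degree at most $Ak^2$, with $f_{A,k}(0)=1$, a zero of order at least $k+1$ at $1$, and $\|f_{A,k}\|_1\le2+8/A$.*

The next bound holds even without censoring.

**Lemma 3.3** *If $\varepsilon<1/32$, then $n^*(d,\varepsilon)\ge d/6$.*

**Theorem 3.4** *Let $\gamma$ be any profile.*

*(a) For all $d\ge2$ and $0<\varepsilon<1/2$,*
$$n^*(d,\varepsilon)\ge\tfrac13\exp\{(1-2\varepsilon)R(d)/40\}.$$

*(b) Let $\varepsilon\le1/200$ and $\lambda\in[\varepsilon,1]$. Put $r=R(d/\lambda)$ and $b=\log(e\lambda/\varepsilon)$. If $br^2\le d$, then*
$$\log n^*(d,\varepsilon)\ge c\,(\log d+br).$$

**Proof.** (a) Take $A=\lceil4/(1-2\varepsilon)\rceil\le5/(1-2\varepsilon)$ and $k=\lfloor R(d)/(8A)\rfloor$. It suffices to show that $n^*\ge e^{k+1}/3$. This is trivial if $k=0$.

Otherwise, apply Proposition 3.1 to $f_{A,k}$ with $\omega=1$, $\nu=k+1$ and $M=Ak^2\le R(d)^2\le d$. We have $1/\|f_{A,k}\|_1>(1-4/A)/2\ge\varepsilon$. Also $\gamma(M/d)\le1/R(d)$, so
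$$eM\gamma(M/d)/\nu\le eAk/R(d)\le e/8<e^{-1}.$$
Hence $\Delta\le e^{-k-1}$.

(b) Proposition 3.1 with $f=(1-z)^2$, $M=\nu=2$ and $\omega=5\varepsilon$ gives $n^*\ge1/(15\varepsilon)>13$. Together with Lemma 3.3, this yields
$$\log n^*\ge c\{\log d+\log(e/\varepsilon)\}.\tag{3.1}$$
This settles the case $r<32$.

If $r\ge32$, put $k=\lfloor r/32\rfloor$ and $L=\lceil b/3\rceil\le b$. Use
$$f=f_{4,k}^L,\qquad M=4Lk^2\le d,\qquad\nu=L(k+1),\qquad\omega=2\cdot4^L\varepsilon.$$
Since $\|f\|_1\le4^L$, we have $\omega/\|f\|_1>\varepsilon$. Moreover $4^L\le4e^{b/2}\le7\sqrt{\lambda/\varepsilon}$. Therefore $\omega\le14\sqrt\varepsilon<1$, and
$$\omega M\le8\cdot16^L\varepsilon k^2\le392\,\lambda k^2\le\lambda r^2.$$
It follows that $\gamma(\omega M/d)\le1/r$ and $eM\gamma(\omega M/d)/\nu\le4ek/r<e^{-1}$. Hence $n^*\ge e^\nu/3\ge e^{br/96}/3$. Combine this with (3.1). ■

# 4 Upper bounds

Section 4.1 defines the copula estimator and section 4.2 bounds its error. Section 4.3 treats the survival copula.

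## 4.1 Construction of the estimator

For $w\ge0$ and complex $\xi$, define the Blaschke product
$$B_w(\xi)=\frac{(\xi-1)^2+w}{(\xi+1)^2+w}=1-\frac{4\xi}{(\xi+1)^2+w}.$$
Its zeros $1\pm i\sqrt w$ are the reflections of its poles in the imaginary axis, so $|B_w|\le1$ on $\operatorname{Re}\xi\ge0$. Note that $B_0(1)=0$.

For a rational function $f$ bounded on this half-plane, and for $a\ge0$, put
$$J_af=\frac1{2\pi i}\int_{\operatorname{Re}\xi=x}\frac{4e^{a(\xi-1)}f(\xi)}{(\xi-1)(\xi+1)^2}\,d\xi\quad(x\ge2),\qquad\|f\|_*=|f(1)|+\int_{\mathbb R}\frac{|f(iy)|\,dy}{(1+y^2)^{3/2}}.$$
The functional $J_a$ is a continuation formula of Carleman type (see Aizenberg, 1993).

**Lemma 4.1** *The value of $J_af$ does not depend on $x$. On the line $\operatorname{Re}\xi=x$, it is the integral of $f$ against a measure of total variation at most $2e^{ax}$. Moreover,*
$$|J_af-f(1)|\le e^{-a}\|f\|_*,\qquad\|1-B_w\|_*\le24/w\quad(w>0).$$

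The idea is as follows. If $N$ counts the lifetimes exceeding given thresholds, then $\mathbb P(N=0)$ is the value at $\xi=1$ of $E[B_0(\xi)^N]$. As a function of $T_j$, each factor jumps from $1$ to $B_0(\xi)$ at a threshold that censoring may make almost invisible. We replace this jump by a staircase through the values $B_w(\xi)$, starting at an earlier quantile. For large $\operatorname{Re}\xi$, nearly all the variation then occurs at the first step. The bound $24/w$ keeps the resulting bias small.

Let $\varepsilon=2^{-m_*}$ with $m_*\ge1$ an integer, and let $\tau=\varepsilon/d$. Split the sample into two parts of sizes $n_1$ and $n_2$. From the first part, compute the marginal Kaplan–Meier estimators $\hat F_j$ and $\hat G_j$, and set
$$t_j(v)=\inf\{t\ge0:1-\hat F_j(t)\le v\}.$$
For $0\le m\le m_*$, put
$$\lambda_m=2^{-m},\qquad r_m=R(d/\lambda_m),\qquad v_m=\lambda_mr_m^2/d,\qquad a_m=2\log(\lambda_m/\varepsilon).$$
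Then $v_m\le1$ and $\gamma(v_m)=1/r_m$.

Fix a grid point $s\in\{\tau,2\tau,\dots,1\}^d$. For each pair $(m,j)$, let $L\ge0$ be the least integer with $4^{-L}v_m\le s_j$. Set
$$z_\ell=t_j(4^{-\ell}v_m),\quad w_\ell=2^{-\ell}r_m^2\quad(0\le\ell<L),\qquad z_L=t_j(s_j),\quad w_L=0,$$
so that $z_0\le\dots\le z_L$. Define
$$c_0=B_{w_0}-1,\qquad c_\ell=B_{w_\ell}-B_{w_{\ell-1}}\quad(1\le\ell\le L).\tag{4.1}$$
For an observation from the second part of the sample, let
$$\hat\phi_{mj}(\xi)=1+\sum_{\ell=0}^Lc_\ell(\xi)\frac{\mathbb 1_{Y_j>z_\ell}}{1-\hat G_j(z_\ell)},\qquad\hat\Phi_m=\prod_{j=1}^d\hat\phi_{mj},$$
and, with $\hat\Phi_{-1}=0$,
$$\hat\Theta=\sum_{m=0}^{m_*}J_{a_m}(\hat\Phi_m-\hat\Phi_{m-1}).$$
The statistic $\hat\Theta$ is real by conjugate symmetry. Each $\hat\phi_{mj}$ is a synthetic-data transform in the sense of Leurgans (1987). The sum over $m$ follows the multilevel idea of Giles (2008) and saves a factor $\log(1/\varepsilon)$ in the exponent.

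We estimate $\mathfrak C(1-s_1,\dots,1-s_d)$ by the average of the $n_2$ values of $\hat\Theta$, each clipped to an interval $[-b,b]$ specified below. Off the grid, we use a nearest grid point. If a threshold is infinite or a denominator vanishes, the estimate is set to zero.

## 4.2 Uniform error bound

The first lemma controls the marginal estimators.

**Lemma 4.2** *Let Assumption 1 hold, let $\underline v,\rho\in(0,1]$, and let $n_1\ge K\{\rho\,\underline v\,\gamma(\underline v/2)\}^{-2}\log d$. With probability at least $5/6$, for all $j$ and all $v\in[\underline v,1]$,*
$$|\bar F_j(t_j(v))-v|\le\frac{\rho\,\underline v}4,\qquad\sup_{t\le t_j(v)}\Big|\frac{\bar G_j(t)}{1-\hat G_j(t)}-1\Big|\le\rho.$$

The second lemma is the central estimate. Its bound is exactly $1$, so it can be multiplied over any number of coordinates. Put
$$q=1+\frac1{1+4\beta},$$
and let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable.

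**Lemma 4.3** *Let $x\ge64$ and $z_0\le\dots\le z_L$. Let $C$ be a random variable, and suppose that for $0\le\ell\le L$,*
$$p_\ell:=\mathbb P(C>z_\ell)\ge\frac{64\cdot4^{-\beta\ell}}{x},\qquad0\le w_\ell\le2^{-\ell}\Big(\frac x{64}\Big)^2.$$
*Define $c_\ell$ by (4.1). Then, for every real $t$ and every $\xi$ with $\operatorname{Re}\xi\ge x$,*
$$\Big\|1+\sum_{\ell=0}^Lc_\ell(\xi)\frac{\mathbb 1_{\min(t,C)>z_\ell}}{p_\ell}\Big\|_q\le1,\qquad\sum_{\ell=0}^L|c_\ell(\xi)|\,\Big\|\frac{\mathbb 1_{C>z_\ell}}{p_\ell}\Big\|_q\le1.$$

**Theorem 4.4** *Under Assumptions 1 and 2, for all $d\ge2$ and $0<\varepsilon<1/2$,*
$$\log n^*(d,\varepsilon)\le K_\beta\{\log d+\Lambda(d,\varepsilon)\}.$$

**Proof.** By (2.2), it suffices to take $\varepsilon=2^{-m_*}$ and to obtain error at most $677\varepsilon$. Put
$$x_m=64\cdot4^\beta r_m,\qquad D=4\sum_{m=0}^{m_*}e^{a_mx_m},\qquad\rho=\frac\varepsilon{2dD},\qquad b=\Big\{\frac{(2D)^q}\varepsilon\Big\}^{1/(q-1)}.$$
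Write $\Lambda=\Lambda(d,\varepsilon)$. We have $a_mx_m\le128\cdot4^\beta\Lambda$ and $\Lambda\ge\log(e/\varepsilon)$. Hence $\log D$ and $\log b$ are at most $K_\beta\Lambda$.

Apply Lemma 4.2 with $\underline v=\tau$. Since $\gamma(\tau/2)\ge(\tau/8)^\beta$, we can choose $n_1$ with $\log n_1\le K_\beta(\log d+\Lambda)$. Condition on a first subsample for which the conclusion of that lemma holds, and fix a grid point $s$. Let $\phi_{mj}$, $\Phi_m$ and $\Theta$ be defined as in section 4.1, with $G_j$ in place of $\hat G_j$.

**1. Bias.** Given $T$, the factors $\phi_{mj}(\xi)$, $j\le d$, are independent. The conditional mean of $\phi_{mj}(\xi)$ is
$$1+\sum_{\ell=0}^Lc_\ell(\xi)\mathbb 1_{T_j>z_\ell}=\begin{cases}1,&T_j\le z_0,\\B_{w_\ell}(\xi),&z_\ell<T_j\le z_{\ell+1},\ \ell<L,\\B_0(\xi),&T_j>z_L.\end{cases}$$
Let $H_m=E\Phi_m$. Let $H=E[B_0^N]$, where $N=\#\{j:T_j>t_j(s_j)\}$. Copulas are $1$-Lipschitz for the $\ell^1$ norm, so $H(1)=\mathbb P(N=0)$ is within $\varepsilon$ of $\mathfrak C(1-s_1,\dots,1-s_d)$.

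For numbers of modulus at most one, the distance between two products is at most the sum of the distances between their factors. Also $\mathbb P(T_j>z_\ell)\le2\cdot4^{-\ell}v_m$ for $\ell<L$. Lemma 4.1 therefore gives
$$\|H_m-H\|_*\le d\sum_{\ell\ge0}2\cdot4^{-\ell}v_m\,\frac{24\cdot2^\ell}{r_m^2}=96\lambda_m.$$
Thus $\|H_m-H_{m-1}\|_*\le288\lambda_m$. This also holds for $m=0$, because $H_{-1}=0$ and $\|H_0\|_*\le3$. By Lemma 4.1 again,
$$|E\Theta-H_{m_*}(1)|\le\sum_{m=0}^{m_*}\Big(\frac\varepsilon{\lambda_m}\Big)^2\,288\lambda_m\le576\varepsilon.$$
Since $|H_{m_*}(1)-H(1)|\le96\varepsilon$, we obtain
$$|E\Theta-\mathfrak C(1-s_1,\dots,1-s_d)|\le673\varepsilon.\tag{4.2}$$

**2. Moments.** For every $\ell\le L$, Lemma 4.2 gives $\bar F_j(z_\ell)\ge4^{-\ell-1}v_m$. By Assumptions 1 and 2,
$$\bar G_j(z_\ell)\ge4^{-\beta(\ell+1)}\gamma(v_m)=64\cdot4^{-\beta\ell}/x_m.$$
Lemma 4.3 thus applies with $x=x_m$. Conditionally on $T$, and for $\operatorname{Re}\xi\ge x_m$, its two inequalities give
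$$\|\phi_{mj}(\xi)\|_q\le1,\qquad\|\hat\phi_{mj}(\xi)-\phi_{mj}(\xi)\|_q\le\rho.$$
Expand the product over $j$, use conditional independence, and then integrate over $T$. This yields
$$\|\Phi_m(\xi)\|_q\le1,\qquad\|\hat\Phi_m(\xi)-\Phi_m(\xi)\|_q\le(1+\rho)^d-1\le2d\rho.$$
The sequence $(x_m)$ is nondecreasing, so these bounds hold for both $\Phi_m$ and $\Phi_{m-1}$ on the line $\operatorname{Re}\xi=x_m$. Evaluating $J_{a_m}$ on that line and using Minkowski's inequality, we get
$$\|\Theta\|_q\le D,\qquad\|\hat\Theta-\Theta\|_q\le2d\rho D=\varepsilon.\tag{4.3}$$

**3. Uniformity.** By (4.3), clipping changes the mean of $\hat\Theta$ by at most $(2D)^qb^{1-q}=\varepsilon$. Take
$$n_2=\big\lceil2b^2\varepsilon^{-2}\log\{12(d/\varepsilon)^d\}\big\rceil,$$
so that $\log n_2\le K_\beta(\log d+\Lambda)$. By Hoeffding's inequality, with probability at least $5/6$, all $(d/\varepsilon)^d$ clipped averages are within $\varepsilon$ of their means. With (4.2) and (4.3), the error on the grid is then at most $676\varepsilon$. Rounding to the grid adds at most $d\tau=\varepsilon$. The two failure probabilities sum to at most $1/3$. ■

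## 4.3 The survival copula

The survival copula is $\bar{\mathfrak C}(s)=\mathbb P(\bar F_j(T_j)\le s_j\text{ for all }j)$. For $d=2$, estimating it is equivalent to estimating $\mathfrak C$. In high dimension it can be much easier, because $\bar{\mathfrak C}(s)\le\min_js_j$ makes the extreme quantiles irrelevant. The argument below adapts the dimension-free population recovery bound to censored lifetimes.

**Proposition 4.5** *Under Assumption 1, for any profile and any $\varepsilon\in(0,1/2)$, a sample of size $K_{\gamma,\varepsilon}\,d^2\log d$ suffices to estimate $\bar{\mathfrak C}$ uniformly within $\varepsilon$ with probability at least $2/3$.*

**Proof.** It suffices to take $\varepsilon$ dyadic and to obtain error $K\varepsilon$ on the grid of section 4.1. If $\min_js_j<\varepsilon$, output zero.

Otherwise, put $x=2/\gamma(\varepsilon/2)$, $a=\log(1/\varepsilon)$, $D=2e^{ax}$ and $\rho=\varepsilon/(2dD)$. Condition on the event of Lemma 4.2 with $\underline v=\varepsilon$, which takes $K_{\gamma,\varepsilon}d^2\log d$ observations. Define
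$$\psi_j(\xi)=1-\frac2{\xi+1}\cdot\frac{\delta_j\mathbb 1_{Y_j\le t_j(s_j)}}{\bar G_j(Y_j)},\qquad\Theta=J_a\prod_j\psi_j.$$
Given $T$, the factors are independent. The mean of $\psi_j$ is $1$ if $T_j>t_j(s_j)$, and $(\xi-1)/(\xi+1)$ otherwise. By Lemma 4.1, $E\Theta$ is within $3\varepsilon$ of $\mathbb P(T_j>t_j(s_j)\text{ for all }j)$, and hence within $4\varepsilon$ of $\bar{\mathfrak C}(s)$.

We have $\bar G_j(t_j(s_j))\ge2/x$, and $|1-1/\zeta|\le1$ whenever $\operatorname{Re}\zeta\ge1/2$. Thus $|\psi_j|\le1$ on the line $\operatorname{Re}\xi=x$, and $|\Theta|\le D$. Replacing $G_j$ by $\hat G_j$ changes each factor by at most $\rho$ on this line, and changes $\Theta$ by at most $2d\rho D=\varepsilon$. By Hoeffding's inequality and a union bound over the grid, $K_{\gamma,\varepsilon}d\log d$ further observations suffice. ■

# 5 Order of the minimax sample size

**Theorem 5.1** *Under Assumptions 1 and 2, if $\varepsilon\le1/200$ and $d\ge\Lambda(d,\varepsilon)^2$, then*
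$$c\{\log d+\Lambda(d,\varepsilon)\}\le\log n^*(d,\varepsilon)\le K_\beta\{\log d+\Lambda(d,\varepsilon)\}.$$
*For fixed $\varepsilon$, the condition on $d$ holds for all large $d$.*

**Proof.** The upper bound is Theorem 4.4. For the lower bound, apply Theorem 3.4(b) at a maximizer $\lambda$ in the definition of $\Lambda$. There $br^2\le(br)^2=\Lambda^2\le d$. The last assertion follows from (2.1) and $R(d)=o(\sqrt d)$. ■

**Theorem 5.2** *Let Assumption 1 hold with $\gamma(s)=s^\beta$, and put $\kappa=\beta/(1+2\beta)$. If $\varepsilon\le1/200$ and $d\ge\varepsilon^{-2\beta}$, then*
$$c\,(d/\varepsilon)^\kappa\le\log n^*(d,\varepsilon)\le K_\beta\,(d/\varepsilon)^\kappa.$$
*For every fixed $\varepsilon\in(0,1/2)$, $\log n^*(d,\varepsilon)$ has exact order $d^\kappa$ as $d\to\infty$.*

**Proof.** Since $\kappa(1+t)\le e^{\kappa t}$ for $t\ge0$, both $\Lambda(d,\varepsilon)$ and $\log d$ are at most $(d/\varepsilon)^\kappa/\kappa$. Theorem 4.4 gives the upper bounds.

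The condition $d\ge\varepsilon^{-2\beta}$ is equivalent to $R(d/\varepsilon)^2\le d$. The first lower bound is therefore Theorem 3.4(b) with $\lambda=\varepsilon$. The second is Theorem 3.4(a). ■

The last result does not need Assumption 2.

**Theorem 5.3** *Let Assumption 1 hold with any profile $\gamma$, and fix $\varepsilon\in(0,1/2)$. Then $n^*(d,\varepsilon)$ is bounded by a polynomial in $d$ if and only if*
$$\liminf_{s\to0}\ \gamma(s)\log(1/s)>0.\tag{5.1}$$

**Proof.** Suppose that (5.1) holds. Then $\gamma(s)\ge c_\gamma/\log(e/s)$ on $(0,1]$, for some $c_\gamma\le1$. The profile $\gamma_1(s)=\min\{\gamma(s),1/\log(e/s)\}$ defines a larger model. It satisfies Assumption 2, since $\gamma_1(s/4)\ge c_\gamma\gamma_1(s)/3$. Its function $R$ is at most $1/\gamma_1(1/x)\le\log(ex)/c_\gamma$. Theorem 4.4 and (2.1) give $\log n^*=O(\log d)$.

Conversely, a polynomial bound and Theorem 3.4(a) give $R(d)\le K_{\gamma,\varepsilon}\log d$. For small $s$, take $d=\lceil s^{-2}\rceil$. Then $R(d)^2/d\le s$, and so
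$$\gamma(s)\ge\frac1{R(d)}\ge\frac1{3K_{\gamma,\varepsilon}\log(1/s)}.\qquad■$$

Condition (5.1) says that the largest permitted weight $1/\gamma(\bar F_j)$ is at most a constant multiple of one plus the cumulative hazard $-\log\bar F_j$.

**Examples 1 and 2 (continued).** In Example 1, every positive censoring proportion makes the cost of the copula superpolynomial in $d$. The cost of the survival copula stays polynomial.

For the profile of Example 2, the cost at fixed accuracy is polynomial exactly when $\alpha\le k$. When $\alpha>k$, its logarithm has order $(\log d)^{\alpha/k}$. In both cases the complete-case weight has finite moments of all orders in every dimension. Moment conditions of the kind used for weak convergence therefore do not decide whether the cost is polynomial.

These results concern the logarithm of the worst-case sample size, up to constant factors. Theorem 4.4 also holds when $d$ is fixed and $\varepsilon\to0$, but we do not claim that it is sharp there.

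# 6 Appendix

## 6.1 Proof of Lemma 3.2

Take the nodes $x_0=1$ and $x_i=Ai^2$ for $1\le i\le k$. Put $l_i=\prod_{j\ne i}x_j/(x_j-x_i)$. Lagrange interpolation gives $P(0)=\sum_il_iP(x_i)$ whenever $\deg P\le k$. Hence
$$f_{A,k}(z)=1-\sum_{i=0}^kl_iz^{x_i}$$
has a zero of order at least $k+1$ at $1$.

Since $A\ge4$,
$$|l_0|=\prod_{j=1}^k\Big(1-\frac1{Aj^2}\Big)^{-1}\le\Big(1-\frac{\pi^2}{6A}\Big)^{-1}\le1+\frac3A.$$
For $i\ge1$,
$$|l_i|=\frac1{Ai^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac8{3Ai^2}.$$
Summing gives $\|f_{A,k}\|_1\le2+(3+4\pi^2/9)/A\le2+8/A$. ■

## 6.2 Proof of Lemma 3.3

Let $g=\lfloor d/2\rfloor$, $s=1/(2g)$ and $\theta\in\{0,1\}^g$. Draw $(I,V)$ uniformly from $\{1,\dots,g\}\times\{0,1\}$. Call coordinate $2i-1$ active if $(I,V)=(i,0)$, and coordinate $2i$ active if $(I,V)=(i,\theta_i)$.

Given $(I,V)$, draw these $2g$ lifetimes independently, uniformly on $(1-s,1)$ if active and on $(0,1-s)$ otherwise. If $d$ is odd, add an independent uniform coordinate. This defines a copula $\mathfrak C_\theta$.

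Suppose that $\theta$ and $\theta'$ differ in $h$ places. After exchanging them if necessary, the set $\mathcal I=\{i:\theta_i=0,\ \theta'_i=1\}$ has at least $h/2$ elements. Let $u_{2i-1}=u_{2i}=1-s$ for $i\in\mathcal I$, and let the other coordinates of $u$ equal $1$. Then
$$\mathfrak C_\theta(u)-\mathfrak C_{\theta'}(u)=|\mathcal I|s\ge h/(4g).$$
Choosing the $\mathfrak C_\theta$ nearest to an $\varepsilon$-accurate estimate thus recovers $\theta$ with at most $8\varepsilon g<g/4$ errors.

Now take $\theta$ uniform and $n\le g/2$. Even given all the lifetimes and all the pairs $(I,V)$, at least $g/2$ bits of $\theta$ remain independent and uniform. Any procedure then makes at least $g/4$ errors with probability at least $1/2$. Hence $n^*>g/2\ge d/6$. ■

## 6.3 Proof of Lemma 4.1

The integrand is $O(|\xi|^{-3})$ in every vertical strip of the half-plane $\operatorname{Re}\xi\ge0$. Its only possible pole there is at $1$, with residue $f(1)$. So $J_af$ does not depend on $x$, and $J_af-f(1)$ is the same integral taken over the imaginary axis.

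For $\xi=x+iy$ with $x=0$ or $x\ge2$, we have $|\xi-1|\,|\xi+1|^2\ge(1+y^2)^{3/2}$. Since $\int(1+y^2)^{-3/2}dy=2$, this gives both the bound on the total variation and the bound on $|J_af-f(1)|$.

For the last inequality, note that $|1-B_w(1)|\le4/w$. If $y^2\le w/2$, then $|1-B_w(iy)|\le8|y|/w$, which contributes at most $16/w$ to the integral. The remaining range contributes at most $\int_{y^2>w/2}2|y|^{-3}dy=4/w$. ■

## 6.4 Proof of Lemma 4.2

We use the inequality of Bitouzé et al. (1999). Let $\hat F$ be the Kaplan–Meier estimator from $n$ independent observations with lifetime distribution $F$ and independent censoring distribution $G$. There is an absolute constant $K_0$ such that, for all $y>0$,
$$\mathbb P\Big(\sqrt n\,\sup_t\bar G(t)|\hat F(t)-F(t)|>y\Big)\le2.5\,e^{-2y^2+K_0y}.$$

Ties have probability zero, so this also applies with the roles of $F_j$ and $G_j$ exchanged. By a union bound, with probability at least $5/6$, all the functions $\bar G_j|\hat F_j-F_j|$ and $\bar F_j|\hat G_j-G_j|$ are at most $\rho\,\underline v\,\gamma(\underline v/2)/4$.

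Choose $t^\circ$ with $\bar F_j(t^\circ)=\underline v/2$. On $[0,t^\circ]$ we then have
$$|\hat F_j-F_j|\le\rho\,\underline v/4,\qquad|\hat G_j-G_j|\le\rho\,\bar G_j/2.$$
In particular $1-\hat F_j(t^\circ)<\underline v$, so $t_j(v)\le t^\circ$. The bound on the ratio follows.

By right continuity, $1-\hat F_j(t_j(v))\le v$, while $1-\hat F_j(t)>v$ for $0\le t<t_j(v)$. Continuity of $F_j$ now gives the bound on $\bar F_j(t_j(v))$. If $t_j(v)=0$, use $\bar F_j(0)=1$ for the lower half of that bound. ■

## 6.5 Proof of Lemma 4.3

Put $g=x/|\xi|^2$, so that $gx\le1$. Put $\theta=1-1/q=1/(2+4\beta)$, so that $\beta\theta\le1/4$.

**1. The first step.** We have $c_0=-1/\zeta$, where $\zeta=\{\xi+2+(1+w_0)/\xi\}/4$. Here $\operatorname{Re}\zeta\ge x/4$ and $|\zeta|\le|\xi|$. In particular $p_0\operatorname{Re}\zeta\ge16$. The number $\alpha=|1+c_0/p_0|$ satisfies
$$\alpha^2=1-\frac{2p_0\operatorname{Re}\zeta-1}{p_0^2|\zeta|^2}\le1-\frac{\operatorname{Re}\zeta}{p_0|\zeta|^2}\le1-\frac g{4p_0}.$$
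Therefore
$$\alpha^q\le\alpha\le1-\frac g{8p_0},\qquad\frac{|c_0|}{p_0}\le\frac1{16}.\tag{6.1}$$

**2. The later steps.** For every $\ell$, we have $|(\xi+1)^2+w_\ell|\ge|\xi|^2/2$. Hence, for $\ell\ge1$,
$$|c_\ell|\le\frac{16\,|w_\ell-w_{\ell-1}|}{|\xi|^3}\le\frac{2^{-\ell}g}{128}.$$
Let $Z=\sum_{\ell\ge1}|c_\ell|\mathbb 1_{C>z_\ell}/p_\ell$. Then $EZ\le g/128$. Since $\|\mathbb 1_{C>z_\ell}/p_\ell\|_q=p_\ell^{-\theta}\le x^\theta2^{\ell/2}$,
$$\|Z\|_q\le\sum_{\ell\ge1}|c_\ell|\,p_\ell^{-\theta}\le\frac{gx^\theta}{128}\sum_{\ell\ge1}2^{-\ell/2}\le\frac{gx^\theta}{50}.\tag{6.2}$$
It follows that $EZ^q\le(g/50)(gx/50)^{q-1}\le g/50$. By (6.1) and (6.2), the sum in the second inequality of the lemma is at most $1/16+1/50<1$.

**3. Conclusion.** Let $\phi$ be the random variable in the first inequality. If $t\le z_0$, then $\phi=1$. Otherwise $\phi=1$ on $\{C\le z_0\}$, and $|\phi|\le\alpha+Z$ on $\{C>z_0\}$.

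Because $1<q\le2$ and $\alpha\le1$, we have $(\alpha+z)^q\le\alpha^q+2z+z^q$ for $z\ge0$, as one sees by comparing derivatives in $z$. Thus
$$E|\phi|^q\le1-p_0+p_0\alpha^q+2EZ+EZ^q\le1-\frac g8+\frac g{64}+\frac g{50}\le1.\qquad■$$

# References

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer, Dordrecht.

Bitouzé, D., Laurent, B., and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 35(6):735–763.

Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

Bun, M. and Thaler, J. (2015). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inform. and Comput.*, 243:2–25.

Dabrowska, D. M. (1988). Kaplan–Meier estimate on the plane. *Ann. Statist.*, 16(4):1475–1489.

De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

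Gao, A. and Gao, W. (2026). A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797.

Geerdens, C., Janssen, P., and Veraverbeke, N. (2016). Large sample properties of nonparametric copula estimators under bivariate censoring. *Statistics*, 50(5):1036–1055.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*, 56(3):607–617.

Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Stat.*, 42(4):925–946. We refer to the preprint of April 24, 2013.

Kou, Y., Wang, Y., and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.

Koziol, J. A. and Green, S. B. (1976). A Cramér–von Mises statistic for randomly censored data. *Biometrika*, 63(3):465–474.

Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika*, 74(2):301–309.

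Linial, N. and Nisan, N. (1990). Approximate inclusion–exclusion. *Combinatorica*, 10(4):349–365.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.*, 24(2):596–627.
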